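\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\D}{\mathcal{D}}

\title{Global observability and identifiable reparametrizations\\ of open ODE models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a rational ODE model open if every state equation contains a constant inflow and a linear degradation term whose rates are independent parameters occurring nowhere else. The remaining kinetics and the outputs may be arbitrary rational functions. We prove that, for generic known parameters, a state of an open model is globally observable if and only if the dependency graph has a path from that state to an output. The state is then a rational function of the parameters and of the derivatives of the inputs and outputs. When all states have such a path, it follows that identifiability of the parameters from input-output equations implies identifiability of the initial conditions from one experiment. It also follows that the locally identifiable specialization of Ovchinnikov, Pillay, Pogudin and Scanlon can be chosen birationally equivalent to the original model. An open model need not have a globally identifiable reparametrization. We show that it has one if its only input is a time-varying dilution rate and its kinetics and outputs are defined at the origin. The change of variables is then linear, and the new initial conditions are globally identifiable too.
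\end{abstract}

\section{Introduction}

\subsection{Motivation}
Fitting a model
\begin{equation}\label{eq:model}
\Sigma(\theta):\qquad x'=f(x,\theta,u),\qquad y=h(x,\theta,u)
\end{equation}
to an input $u(t)$ and a measured output $y(t)$ involves two kinds of unknowns: the parameters $\theta$ and the initial values of the states $x$. If the data do not determine them, one looks for a reparametrization in which they are determined, preferably uniquely.

Ovchinnikov, Pillay, Pogudin and Scanlon~\cite{OPPS} proved that every rational model has a specialization $\Sigma(\widetilde\theta)$ with the same input-output equations and with locally input-output identifiable parameters. Their theorem says much less about the states. A state transformation is obtained only under an observability hypothesis, which has to be verified by computation. The transformation is algebraic, so it may be multivalued. Identifiability of the initial conditions is listed as an open problem.

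Behind these three points lies one question. \emph{When does the output of a nonlinear model determine its state uniquely?} We answer it for all models of the form
\begin{equation}\label{eq:open}
x_i'=b_i-\lambda_i x_i+g_i(x,\alpha,u)\quad(1\leqslant i\leqslant n),\qquad y=h(x,\alpha,u),
\end{equation}
where $\theta=(\alpha,b,\lambda)$ and $g,h$ are arbitrary rational functions. We call such models \emph{open}. They include reaction networks with an inflow and an outflow for every species~\cite{CF}, and gene networks with basal production and degradation. After a change of coordinates, they also include population models with logistic growth.

\subsection{Observability vs.\ identifiability}
We say that a quantity is \emph{observable} if it is determined by the input, the output and the parameters. We say that it is \emph{identifiable} if it is determined by the input and the output alone. Either property is \emph{global} if the value is unique, and \emph{local} if finitely many values are possible. All of these notions refer to generic parameters, initial conditions and inputs.

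The local properties can be decided from the rank of a Jacobian matrix. For the global ones, it is necessary to exclude a second, distant state that produces the same output. A Jacobian matrix does not detect such a state.

\subsection{Prior work}
Local observability is governed by the rank condition of Hermann and Krener~\cite{HK}, and it can be tested efficiently~\cite{Sed}. The global properties of a given rational model can be decided by algebraic computation~\cite{HOPY}. Demin, Pogudin and Rackauckas~\cite{DPR} compute generators of the whole field of recoverable functions of states and parameters. Procedures that search for globally identifiable reparametrizations are given in~\cite{MOS,FOS}. These methods treat one model at a time.

Graph criteria go back to Lin's theorem on linear systems~\cite{Lin}. It reduces to a path condition when every node has its own decay rate~\cite{Cowan}. Liu, Slotine and Barab\'asi~\cite{LSB} proposed the path condition for nonlinear networks. It is necessary, and their rank computations indicated that it is usually sufficient for local observability, with exceptions caused by symmetries. Angulo, Aparicio and Moog~\cite{AAM} gave a graph criterion for local observability in which the dynamics may be chosen freely among those having the given graph.

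The general global results known to us also vary entire functions. The output is generic in the theorems of Aeyels~\cite{Aeyels} and Takens~\cite{Takens}. It is suitably chosen in Pogudin's primitive element theorem~\cite{Pog}. The interaction functions are generic in Joly's theorems on coupled cell networks~\cite{Joly}. These results do not apply when the kinetics and the sensor are prescribed.

\subsection{Our contribution}
Our main result, Theorem~\ref{thm:main}, is that the path condition characterizes \emph{global} observability for every open model. Only the $2n$ rates $b_i,\lambda_i$ have to be generic. There is no hypothesis on the degrees, the stoichiometry or the symmetries of the kinetics, and none on the form of the outputs.

For open models satisfying the path condition, this settles the three points above (Corollary~\ref{cor:main}):
\begin{itemize}
\item the observability hypothesis of~\cite{OPPS} always holds;
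\item the specialization can be chosen so that the state transformation is birational;
\item the initial conditions are globally (locally) identifiable whenever the parameters are globally (locally) input-output identifiable.
\end{itemize}

Openness does not guarantee a globally identifiable reparametrization (Section~\ref{sec:conic}). Theorem~\ref{thm:dilution} shows that a time-varying dilution rate does, provided the model is defined at the origin. The flow rate of a reactor and the measured growth rate of a cell culture are inputs of this kind.

The proof of Theorem~\ref{thm:main} expands the general solution at a nonresonant equilibrium. Such equilibria were used by Jaoui~\cite{Jaoui} to study generic vector fields. The difficulty is that a second solution with the same output might escape to infinity, or to a pole of the kinetics. We exclude this by differentiating with respect to the rates and counting solutions of the adjoint variational equation. The count uses nothing about $g$, which is why the kinetics can be arbitrary.

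\section{Main results}

\subsection{Preliminaries and setup}
Consider a model~\eqref{eq:model} in which $f$ and $h$ are tuples of rational functions over $\Q$ and $x=(x_1,\ldots,x_n)$. The tuple $u$ may be empty. We use the following notation.
\begin{enumerate}
\item We put $L=\Q(\theta)$ and write $\overline L$ for its algebraic closure.
\item For a differential field $F$, we write $F\langle a\rangle=F(a,a',a'',\ldots)$.
\item The \emph{field of the model} is $L(x)\langle u\rangle$. Here $x,u,u',\ldots$ are algebraically independent over $L$, and the derivation is defined by $\theta'=0$ and $x'=f$. It contains $y=h$.
\item The \emph{input-output (IO) ideal} consists of the differential polynomials over $L$ that vanish at $(y,u)$. Two models \emph{have the same IO equations} if their IO ideals agree over a common field of constants.
\item The smallest field of definition $K\subset L$ of the IO ideal is the field of \emph{IO-identifiable functions}. An element algebraic over $K$ is \emph{locally IO-identifiable}.
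\end{enumerate}

\begin{definition}
A function of the states and parameters is \emph{globally observable} if it lies in $L\langle y,u\rangle$, and \emph{globally identifiable} if it lies in $\Q\langle y,u\rangle$. It is \emph{locally} observable or identifiable if it is algebraic over the corresponding field.
\end{definition}

For a state $x_i$, evaluation at $t=0$ turns these into statements about the initial condition $x_i(0)$. See~\cite[Proposition~3.4]{HOPY} for the equivalence with the analytic definition. In~\cite{DPR}, the word ``observable'' is used for what we call globally identifiable.

\begin{definition}
A model is \emph{open} if it has the form~\eqref{eq:open}, where $b_1,\ldots,b_n,\lambda_1,\ldots,\lambda_n$ are distinct parameters that do not occur in $g$ or $h$. Its \emph{graph} has vertices $1,\ldots,n$ and an edge $j\to i$ whenever $i\ne j$ and $\partial g_i/\partial x_j\neq0$. A vertex $j$ is an \emph{output vertex} if $\partial h/\partial x_j\ne0$. The state $x_j$ is \emph{visible} if there is a directed path, possibly of length zero, from $j$ to an output vertex.
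\end{definition}

\subsection{Statement of the main results}

\begin{theorem}\label{thm:main}
For every open model,
\[
L\langle y,u\rangle=L\bigl(x_j\mid x_j\text{ is visible}\bigr)\langle u\rangle .
\]
In particular, every visible state is globally observable, and no other state is even locally observable.
\end{theorem}

The visible states satisfy an open model of their own. The other equations can therefore be deleted without changing the output.

\begin{corollary}\label{cor:main}
Let $\Sigma(\theta)$ be an open model in which all states are visible.
\begin{enumerate}[(i)]
\item A function of the parameters is globally identifiable if and only if it is IO-identifiable.
\item If all parameters are globally (locally) IO-identifiable, then all parameters and all states are globally (locally) identifiable.
\item There is a tuple $\widetilde\theta$, algebraic over $K$, with the following properties. The model $\Sigma(\widetilde\theta)$ has the same IO equations as $\Sigma(\theta)$. Its states $w$ lie in $\Q(\widetilde\theta)\langle y,u\rangle$, so $\widetilde\theta$ and $w$ are locally identifiable. The tuples $x$ and $w$ are related by a birational change of variables over $\overline L$.
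\item Suppose that algebraically independent functions $w_1,\ldots,w_r\in\overline L(x)$ satisfy, together with $y$ and $u$, a rational model with coefficients in $K$. Then $w_1,\ldots,w_r$ are globally identifiable.
\end{enumerate}
\end{corollary}

Part~(iv) says that any rational change of variables that makes the coefficients globally IO-identifiable also makes the initial conditions globally identifiable.

The second theorem produces such a change of variables for models with dilution,
\begin{equation}\label{eq:dilution}
x'=f(x,\theta)-u\,x,\qquad y=h(x,\theta),
\end{equation}
where $u$ is a scalar input. Assume that $f$ and $h$ are defined at $x=0$, and let $f^{[d]}$ be the homogeneous part of degree $d$ of the Taylor series of $f$. We call~\eqref{eq:dilution} \emph{reachable} if no proper subspace $W\subset L^n$ satisfies $f^{[d]}(W)\subset W$ for all $d\geqslant0$.

\begin{theorem}\label{thm:dilution}
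Suppose that $f$ and $h$ are defined at $x=0$ and that~\eqref{eq:dilution} is reachable. Then there is an $r\times n$ matrix $T$ over $L$, of rank $r$, such that $w=Tx$ satisfies
\[
w'=\widehat f(w)-u\,w,\qquad y=\widehat h(w),
\]
where $\widehat f$ and $\widehat h$ are rational functions over $K$, and
\[
\Q\langle y,u\rangle=K(w)\langle u\rangle .
\]
Thus all coefficients and all states of the new model are globally identifiable.

If~\eqref{eq:dilution} is open and defined at $x=0$, then it is reachable, and $r$ is the number of visible states.
\end{theorem}

A flow term $u\,(x^{\mathrm{in}}-x)$ with a constant feed $x^{\mathrm{in}}$ is reduced to~\eqref{eq:dilution} by translating $x^{\mathrm{in}}$ to the origin.

\subsection{On the hypotheses}

\begin{remark}[Fixed kinetics]
The proof of Theorem~\ref{thm:main} works with any field of characteristic zero in place of $\Q(\alpha)$. So it applies to fixed real kinetics and outputs. For every visible state it gives an identity $Q_jx_j=P_j$, where $P_j$ and $Q_j$ are polynomials in $b,\lambda$ and the derivatives of $y,u$, and $Q_j$ does not vanish identically on solutions. This identity determines $x_j$ for almost all positive rates and initial conditions. The equilibrium used in the proof need not be real, positive or stable.
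\end{remark}

\begin{example}[Both kinds of rates are needed]
The model $x'=-\lambda x$, $y=x^2$ has no inflow. Its state is visible, but it is determined only up to sign. The model
\[
x_1'=b_1-\lambda x_1,\qquad x_2'=b_2-\lambda x_2,\qquad y=x_1+x_2
\]
has a shared degradation rate. Both states are visible, and neither is locally observable.
\end{example}

\section{Proofs}

We first separate the input from the states. The following lemma is a form of a result of Wang and Sontag~\cite{WS}, which was extended to rational dependence on the input in~\cite[Section~4.1]{DPR}.

\begin{lemma}\label{lem:input}
The fields $\Q\langle y,u\rangle$ and $L\langle y,u\rangle$ are stable under all partial derivatives $\partial/\partial u_i^{(q)}$.
\end{lemma}

\begin{proof}
Let $k$ be $\Q$ or $L$, and put $F=k\langle y,u\rangle$. The field of the model is finitely generated over $k\langle u\rangle$, hence so is $F$. For large $q$, the derivation $\partial_q=\partial/\partial u_i^{(q)}$ kills a set of generators and preserves $k\langle u\rangle$, so it preserves $F$. Since $[\partial_{q+1},d/dt]=\partial_q$ for $q\geqslant0$, the claim follows by descending induction.
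\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The proof has six steps.

\paragraph{Step 1. Reductions.}
The outputs and the equations of the visible states involve only visible states. This gives the inclusion of the left-hand side in the right-hand side. It also allows us to assume that all states are visible.

A general $\Q$-linear combination of the outputs has the same output vertices as the whole tuple. So we may assume that there is a single output.

Let $D=\sum_i f_i\,\partial/\partial x_i$. The derivative $y^{(q)}$ is a polynomial in $u',u'',\ldots$ with constant term $D^qh$. By Lemma~\ref{lem:input} and Taylor's formula, $D^qh\in L\langle y,u\rangle$. We now treat $u$ as a constant and put
\[
k=\Q(\alpha,u),\qquad F=k(b,\lambda)(h,Dh,D^2h,\ldots).
\]
Then $g$ and $h$ are defined over $k$, and it remains to prove that $F=k(b,\lambda)(x)$.

\paragraph{Step 2. A generic equilibrium.}
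Let $p_1,\ldots,p_n$ be algebraically independent over $k(\lambda)$. Put
\[
\Lambda=\diag(\lambda),\qquad G=\frac{\partial g}{\partial x}(p),\qquad J=G-\Lambda,\qquad c=\frac{\partial h}{\partial x}(p).
\]
The Jacobian matrix of $\Lambda p-g(p)$ with respect to $p$ is $-J$, which is invertible. So the entries of $\Lambda p-g(p)$ are algebraically independent over $k(\lambda)$, and we identify them with $b$. Then $f(p)=0$, and $k(p,\lambda)$ is algebraic over $k(b,\lambda)$.

Let $C$ be the algebraic closure of $k(p,\lambda)$. The derivations $\partial/\partial b_j$ and $\partial/\partial\lambda_j$ of $k(b,\lambda)$ extend uniquely to $C$. Put $y_0=h(p)$. We need three facts.
\begin{enumerate}[(a)]
\item \emph{The eigenvalues $\mu_1,\ldots,\mu_n$ of $J$ are linearly independent over $\Q$.}

The nonleading coefficients of $\det(sI-J)$ are polynomials in $\lambda$. Their top homogeneous parts are the elementary symmetric polynomials. Hence these coefficients are algebraically independent over $k(p)$, and so are the $\mu_i$.

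\item \emph{We have $cv\ne0$ for every eigenvector $v$ of $J$.}

Let $Jv=\mu v$ and $S=\{i\mid v_i\ne0\}$. Scale $v$ so that one entry equals $1$. For $i\in S$ we have $\lambda_i=(Gv)_i/v_i-\mu$. So $k(p)(v,\mu)$ has transcendence degree at least $|S|$ over $k(p)$, and the other $|S|-1$ nonzero entries of $v$ are algebraically independent over $k(p)$. In particular, the $v_i$ with $i\in S$ are linearly independent over $k(p)$.

For $i\notin S$ we have $(Gv)_i=0$, and hence $G_{ij}=0$ for all $j\in S$. Thus no edge leaves $S$. Since all states are visible, $S$ contains an output vertex. Linear independence now gives $cv\ne0$.

\item \emph{For every $j$,}
\begin{equation}\label{eq:static}
\frac{\partial y_0}{\partial b_j}\neq0
\qquad\text{and}\qquad
\frac{\partial y_0}{\partial\lambda_j}=-p_j\,\frac{\partial y_0}{\partial b_j}.
\end{equation}

Differentiating $f(p)=0$ gives the second formula. It also shows that $\partial y_0/\partial b_j$ is the $j$th entry of $c(\Lambda-G)^{-1}$. As a power series in the $1/\lambda_i$ over $k(p)$, this entry equals
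\[
\sum_{q\geqslant 0}\ \sum_{j=j_0,j_1,\ldots,j_q}
\frac{c_{j_q}G_{j_qj_{q-1}}\cdots G_{j_1j_0}}{\lambda_{j_0}\lambda_{j_1}\cdots\lambda_{j_q}} .
\]
A shortest path from $j$ to an output vertex contributes a nonzero term. Any nonzero term with the same denominator comes from a shortest path through the same vertices. These vertices must be visited in order of decreasing distance to the output vertices, so the path is the same. Hence the series is nonzero.
\end{enumerate}

Let $R=(h,Dh,\ldots,D^{n-1}h)$. This tuple is defined at $p$, and the rows of its Jacobian matrix at $p$ are $c,cJ,\ldots,cJ^{n-1}$. By (a), (b) and the Vandermonde determinant,
\begin{equation}\label{eq:rank}
\det\frac{\partial R}{\partial x}(p)\neq0 .
\end{equation}
In particular, $k(b,\lambda)(x)$ is a finite extension of $F$. We must show that its degree is one.

\paragraph{Step 3. Two solutions with the same output.}
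Order $\Q^n$ lexicographically. Let $\HH$ be the field of series $\varphi=\sum_{m\in\Q^n}[\varphi]_m\,z^m$ with coefficients in $C$ and well-ordered support. It contains $C[[z_1,\ldots,z_n]]$, and it is algebraically closed~\cite{MacLane}. Let $\val\varphi$ be the smallest exponent occurring in $\varphi$, with $\val 0=\infty$. Define commuting derivations of $\HH$ by
\[
\nabla_l=z_l\frac{\partial}{\partial z_l},\qquad \D=\sum_l\mu_l\nabla_l .
\]
Then
\begin{equation}\label{eq:coeff}
[\D\varphi]_m=\langle m,\mu\rangle\,[\varphi]_m ,
\end{equation}
and the map $m\mapsto\langle m,\mu\rangle$ is injective by (a). We write $\nabla\varphi$ for the row $(\nabla_1\varphi,\ldots,\nabla_n\varphi)$.

Choose an eigenvector $v^{(l)}$ of $J$ for each $\mu_l$. There is a power series
\[
X=p+\sum_l v^{(l)}z_l+\text{higher terms}\qquad\text{with}\qquad \D X=f(X).
\]
This is Poincar\'e's formal linearization. The coefficients are found recursively, because $\langle m,\mu\rangle I-J$ is invertible for every exponent $m$ of total degree at least two. The linear part of $X$ is invertible, so the entries of $X$ are algebraically independent over $C$. Thus $x\mapsto X$ defines an embedding $\iota\colon k(b,\lambda)(x)\to\HH$ with $\iota D=\D\iota$.

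Let $\tau\colon k(b,\lambda)(x)\to\HH$ be any field embedding that agrees with $\iota$ on $F$. The number of such embeddings equals the degree of the extension. So it suffices to prove that $Z=\tau(x)$ equals $X$.

The maps $\tau D$ and $\D\tau$ are derivations along $\tau$ that agree on $F$. They therefore agree on the finite extension $k(b,\lambda)(x)$. Hence
\[
\D Z=f(Z),\qquad R(Z)=R(X),\qquad h(Z)=h(X)=:Y .
\]
Here $Y\in C[[z]]$ and $[Y]_0=y_0$. At this point $Z$ may have negative valuation, or its constant term may be a pole of $g$ or $h$.

Put
\[
\Phi=(\nabla_lZ_j)_{j,l},\qquad A=\frac{\partial f}{\partial x}(Z).
\]
Applying $\nabla_l$ to $\D Z=f(Z)$ gives $\D\Phi=A\Phi$. Applying $\nabla_l$ to $R(Z)=R(X)$ gives
\[
\frac{\partial R}{\partial x}(Z)\,\Phi=\frac{\partial R}{\partial x}(X)\,\frac{\partial X}{\partial z}\,\diag(z).
\]
The right-hand side is invertible by~\eqref{eq:rank}, so $\Phi$ is invertible.

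\paragraph{Step 4. Sensitivity to the rates.}
This step is the usual adjoint sensitivity computation, carried out in $\HH$. By~\eqref{eq:coeff}, there is $\Psi\in C[[z]]$ with $\D\Psi=y_0-Y$. For a row $a\in C^n$ and $\gamma\in C$, define a row $\eta=\eta_{a,\gamma}\in\HH^n$ by
\begin{equation}\label{eq:eta}
\eta\,\Phi=a+\gamma\nabla\Psi .
\end{equation}
Apply $\D$, and use $\D\Phi=A\Phi$ and $\nabla Y=\frac{\partial h}{\partial x}(Z)\Phi$. This gives
\begin{equation}\label{eq:adjoint}
\D\eta+\eta A=-\gamma\,\frac{\partial h}{\partial x}(Z).
\end{equation}

Let $\delta$ be a derivation of $C$ over $k$, acting on $\HH$ coefficientwise. By~\eqref{eq:coeff}, $\delta\D=\D\delta+\sum_l(\delta\mu_l)\nabla_l$. Since $\delta$ kills the coefficients of $g$ and $h$, applying it to $\D Z=f(Z)$ and $h(Z)=Y$ gives
\[
\D(\delta Z)=A\,\delta Z+\delta b-(\delta\Lambda)Z-\Phi\,\delta\mu,
\qquad
\frac{\partial h}{\partial x}(Z)\,\delta Z=\delta Y .
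\]
Combining these equations with~\eqref{eq:eta} and~\eqref{eq:adjoint}, we obtain
\begin{equation}\label{eq:key}
\eta\bigl(\delta b-(\delta\Lambda)Z\bigr)=\D(\eta\,\delta Z)+\gamma\,\delta Y+(a+\gamma\nabla\Psi)\,\delta\mu .
\end{equation}
The last two terms lie in $C[[z]]$.

\paragraph{Step 5. A bounded solution of the adjoint equation.}
For each $j$, define a weight $\omega_j\in\HH$ and a derivation $\delta_j$ by
\[
(\omega_j,\delta_j)=
\begin{cases}
(1,\ \partial/\partial b_j)&\text{if }\val Z_j\geqslant0,\\
(Z_j,\ -\partial/\partial\lambda_j)&\text{if }\val Z_j<0.
\end{cases}
\]
For $\delta=\delta_i$, the left-hand side of~\eqref{eq:key} is $\eta_i\omega_i$. We claim that
\begin{equation}\label{eq:bounded}
\val(\eta_j\omega_j)\geqslant0\quad\text{for all } j,\qquad\text{where }\eta=\eta_{0,1}.
\end{equation}

The derivations $\delta_i$ and $\nabla_l$ do not enlarge supports. So $\delta_iZ_j/\omega_j$ and $\nabla_lZ_j/\omega_j$ have nonnegative valuation. Define $n\times n$ matrices over $C$ by
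\[
M_{ji}=[\delta_iZ_j/\omega_j]_0,\qquad N_{jl}=[\nabla_lZ_j/\omega_j]_0,
\]
and let $\rho=\rank N$. Filter the space $C^{n+1}$ of pairs $(a,\gamma)$ by the subspaces
\[
V_m=\{(a,\gamma)\mid \val(\eta_j\omega_j)\geqslant m\text{ for all }j,\text{ where }\eta=\eta_{a,\gamma}\}.
\]
To $(a,\gamma)\in V_m$ assign the row $e=([\eta_j\omega_j]_m)_j\in C^n$. This is a linear map, and its kernel is the union of the $V_{m'}$ with $m'>m$. Let $E_m$ be its image. A filtration of a finite-dimensional space has finitely many jumps, so
\begin{equation}\label{eq:count}
n+1-\dim V_0=\sum_{m<0}\dim E_m .
\end{equation}

Let $m<0$ and $e\in E_m$. Take the coefficient of $z^m$ in~\eqref{eq:eta}, and in~\eqref{eq:key} for $\delta=\delta_1,\ldots,\delta_n$. Elements of $C[[z]]$ contribute nothing, and we get
\[
eN=0,\qquad e=\langle m,\mu\rangle\,eM .
\]
Thus $E_m$ lies in the left kernel of $N$. It also lies in the left eigenspace of $M$ for the eigenvalue $1/\langle m,\mu\rangle$. These eigenvalues are distinct for distinct $m$, so the sum of the spaces $E_m$ with $m<0$ is direct. Its dimension is at most $n-\rho$. By~\eqref{eq:count},
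\[
\dim V_0\geqslant\rho+1 .
\]

Now let $(a,\gamma)\in V_0$. Since $\nabla\Psi$ has no constant term, the constant term of~\eqref{eq:eta} reads $a=eN$. Hence $V_0$ is contained in the product of the row space of $N$ with $C$. This product has dimension $\rho+1$, so it equals $V_0$. In particular $(0,1)\in V_0$, which is~\eqref{eq:bounded}.

\paragraph{Step 6. The two solutions coincide.}
Take $\eta=\eta_{0,1}$. The constant term of~\eqref{eq:key} is
\[
\bigl[\eta\bigl(\delta b-(\delta\Lambda)Z\bigr)\bigr]_0=\delta y_0 .
\]
For $\delta=\partial/\partial b_j$, this and~\eqref{eq:static} give $[\eta_j]_0=\partial y_0/\partial b_j\neq0$. If $\val Z_j$ were negative, then~\eqref{eq:bounded} would give $\val\eta_j>0$, a contradiction. So $\val Z_j\geqslant0$, and then $\val\eta_j\geqslant0$ by~\eqref{eq:bounded}.

For $\delta=\partial/\partial\lambda_j$, we now obtain
\[
-[\eta_j]_0\,[Z_j]_0=\frac{\partial y_0}{\partial\lambda_j}=-p_j\,[\eta_j]_0 .
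\]
Hence $[Z]_0=p$.

Both $X$ and $Z$ thus have nonnegative valuation and constant term $p$. Since $R$ is defined at $p$, divided differences give $R(Z)-R(X)=B\,(Z-X)$, where the matrix $B$ has nonnegative valuation and constant term $\frac{\partial R}{\partial x}(p)$. By~\eqref{eq:rank}, $B$ is invertible. As $R(Z)=R(X)$, we conclude that $Z=X$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

\paragraph{(i)}
We show that the model has no rational first integrals and then follow~\cite[Section~4]{OPT}.

A constant $\varphi$ of the field of the model cannot involve $u$ or its derivatives. Otherwise $\varphi'$ would contain a derivative of $u$ of higher order with a nonzero coefficient. So $\varphi\in L(x)$ and $D\varphi=0$. By~\eqref{eq:coeff}, $\iota(\varphi)\in C$. Since the entries of $X$ are algebraically independent over $C$, we get $\varphi\in L$.

A differential field and the constants of any differential extension are linearly disjoint over the constants of the smaller field~\cite[Chapter~II, Section~1]{Kolchin}. So $\Q\langle y,u\rangle$ and $L$ are linearly disjoint over their intersection. The IO ideal is therefore defined over this intersection, and $K\subset\Q\langle y,u\rangle$.

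Conversely, let $\beta=P(y,u)/Q(y,u)\in L$, where $P$ and $Q$ are differential polynomials over $\Q$. Then $P-\beta Q$ lies in the IO ideal, which is defined over $K$. If $\beta\notin K$, then $1$ and $\beta$ are linearly independent over $K$, so $Q$ lies in the ideal. This is impossible. Hence
\begin{equation}\label{eq:easy}
\Q\langle y,u\rangle\cap L\subset K .
\end{equation}
The inclusion~\eqref{eq:easy} holds for every rational model.

\paragraph{(ii)}
By (i), $L$ is contained in $\Q\langle y,u\rangle$ in the global case, and is algebraic over it in the local case. By Theorem~\ref{thm:main}, the states lie in $L\langle y,u\rangle$.

\paragraph{(iii)}
Let $\beta(\theta)$ be a tuple generating $K$. The proof of \cite[Theorem~1]{OPPS} provides a nonzero polynomial $\Delta$ with the following property: if $\beta(\widetilde\theta)=\beta(\theta)$ and $\Delta(\widetilde\theta)\neq0$, then $\Sigma(\widetilde\theta)$ has the same IO equations as $\Sigma(\theta)$. This system in $\widetilde\theta$ has the solution $\theta$, so it has a solution algebraic over $K$. The same remains true if $\Delta$ is multiplied by any nonzero polynomial.

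By Theorem~\ref{thm:main}, $x_j=P_j/Q_j$, where $P_j$ and $Q_j$ are differential polynomials in $y,u$ over $\Q[\theta]$. Write each $Q_j$ as a polynomial in $\theta,x,u,u',\ldots$ divided by a power of the common denominator of $f$ and $h$. Multiply $\Delta$ by one nonzero coefficient in $\Q[\theta]$ of each of these polynomials, and by one of the common denominator. The identities $x_j=P_j/Q_j$ then survive the specialization, so $w\in\Q(\widetilde\theta)\langle y,u\rangle$.

Both $\overline L(x)\langle u\rangle$ and $\overline L(w)\langle u\rangle$ are now generated by $y$ and $u$, subject to the same relations. So they are isomorphic as differential fields. Suppose that the resulting expressions for $w$ in terms of $x$ involve the input, and let $q$ be the highest order that occurs. Then some $w_j'$ involves a derivative of order $q+1$, while $f(w,\widetilde\theta,u)$ does not. Hence $w\in\overline L(x)$. By symmetry, $x\in\overline L(w)$.

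\paragraph{(iv)}
The differential field $K(w)\langle u\rangle$ contains $y$ and is linearly disjoint from $\overline L$ over $K$. Its intersection with $\overline L\langle y,u\rangle$ is therefore $K\langle y,u\rangle$. This intersection contains $w$ by Theorem~\ref{thm:main}, and it equals $\Q\langle y,u\rangle$ by (i). \qed

\subsection{Constructive proof of Theorem~\ref{thm:dilution}}
The dilution term supplies a grading. We use it as in the theory of transitive graded Lie algebras~\cite{GS}.

We also use the following fact, a version of which appears in \cite[Lemma~4.10]{DPR}. Suppose that a rational function $P/Q$ over a field $F$ has all its Taylor coefficients, at a point with rational coordinates, in a subfield $F_0$. Then it is defined over $F_0$. Indeed, apply an $F_0$-linear map $F\to F_0$ that does not kill $Q$ to the coefficients of the power series identity $Q\cdot(P/Q)=P$.

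\paragraph{Step 1. Homogeneous parts are identifiable.}
Put
\[
\mathcal O=\Q\langle y,u\rangle\cap L(x),\qquad E=\sum_i x_i\frac{\partial}{\partial x_i},\qquad
D=\sum_i f_i\frac{\partial}{\partial x_i},\qquad D_d=\sum_i f_i^{[d]}\frac{\partial}{\partial x_i}.
\]
For $\varphi\in\mathcal O$ we have $\varphi'=D\varphi-uE\varphi$. By Lemma~\ref{lem:input}, $\mathcal O$ is stable under $E$ and $D$.

Regard $\varphi(sx)$ as a rational function of $s$. Its derivatives at $s=1$ are $E(E-1)\cdots(E-q+1)\varphi\in\mathcal O$, so $\varphi(sx)\in\mathcal O(s)$. If $\varphi$ is defined at the origin, expanding at $s=0$ shows that all homogeneous parts of $\varphi$ lie in $\mathcal O$. Applying this to $D\varphi$, for a homogeneous polynomial $\varphi\in\mathcal O$, shows that each $D_d$ preserves $\mathcal O\cap L[x]$.

Thus $\mathcal O$ contains the set $\mathcal P$ of homogeneous polynomials
\[
D_{d_1}\cdots D_{d_q}\,h_l^{[d]}\qquad(q\geqslant0).
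\]
Choose a maximal $L$-linearly independent set $w_1,\ldots,w_r$ of linear forms in $\mathcal P$, and write $w=Tx$.

\paragraph{Step 2. The model descends to $w$.}
Let $W\subset L^n$ be the span of those iterated brackets of the $D_d$ that are constant vector fields. For $v\in W$, bracketing $D_d$ with $v$ exactly $d$ times gives the constant field $d!\,f^{[d]}(v)$. So $f^{[d]}(W)\subset W$ for all $d$, and reachability gives $W=L^n$. The $L$-span of $\mathcal P$ is therefore stable under all $\partial/\partial x_i$.

Let $\varphi\in\mathcal P$ have degree $d\geqslant1$. Its partial derivatives of order $d-1$ are linear forms in the span of $\mathcal P$, hence combinations of the $w_i$. For $v\in\ker T$, the polynomial $\partial_v\varphi$ is homogeneous of degree $d-1$, and all its derivatives of order $d-1$ vanish. So $\partial_v\varphi=0$, and $\varphi\in L[w]$.

The homogeneous parts of the entries of $h$ and of $Tf=Dw$ belong to $\mathcal P$. Hence $h=\widehat h(w)$ and $Tf=\widehat f(w)$ for rational functions $\widehat f,\widehat h$ over $L$, defined at $w=0$.

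\paragraph{Step 3. The coefficients are identifiable.}
Put $K_1=\mathcal O\cap L$. Choose constant iterated brackets $v_1,\ldots,v_n$ that form a basis of $L^n$. Each of them preserves $\mathcal O\cap L[x]$. The matrix $(\partial_{v_j}w_i)$ thus has entries in $K_1$, and its rank is $r$. So, on $L[w]$, each $\partial/\partial w_i$ is a $K_1$-linear combination of the $\partial_{v_j}$.

It follows that every element of $\mathcal P$, written as a polynomial in $w$, has coefficients in $K_1$. By the fact above, $\widehat f$ and $\widehat h$ are defined over $K_1$. Hence the IO ideal is defined over $K_1$, and~\eqref{eq:easy} gives $K_1=K$. The differential field $K(w)\langle u\rangle$ contains $y$ and is contained in $\Q\langle y,u\rangle$, so the two fields are equal.

\paragraph{Step 4. Open models.}
Let $f=b-\Lambda x+g$. Put $v=b+g(0)$ and $J_0=\frac{\partial g}{\partial x}(0)-\Lambda$. A subspace stable under $f^{[0]}$ and $f^{[1]}$ contains $v,J_0v,\ldots,J_0^{n-1}v$. The determinant of these vectors is a polynomial in $b,\lambda$ with top homogeneous part
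\[
\pm\prod_i b_i\prod_{i<j}(\lambda_i-\lambda_j)\neq0 .
\]
So the model is reachable. Finally, $L\langle y,u\rangle=L(w)\langle u\rangle$, and Theorem~\ref{thm:main} shows that $r$ is the number of visible states. \qed

\subsection{Efficiency discussion}
Theorem~\ref{thm:main} decides global observability of an open model by one graph search. It gives no useful bound on the size of the formulas for the states.

The construction in Theorem~\ref{thm:dilution} does not use IO equations, which are the main cost in~\cite{OPPS}. One enumerates the linear forms in $\mathcal P$ and stops when $h$ and $Tf$ are invariant under translation by $\ker T$. At that point $\mathcal P\subset L[w]$, so the chosen set is maximal. Only differentiation and linear algebra over $L$ are needed.

\section{Examples}

\subsection{An open model with no globally identifiable reparametrization}\label{sec:conic}
We adapt the conic of \cite[Section~4.1]{OPPS}. Consider
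\[
x'=b-\lambda x+ax^2,\qquad
y_1=\frac{1-x^2}{\alpha_1(1+x^2)},\qquad
y_2=\frac{2x}{\alpha_2(1+x^2)} .
\]
The outputs satisfy $\alpha_1^2y_1^2+\alpha_2^2y_2^2=1$. They are fixed by the two differential automorphisms
\begin{align*}
(x,\alpha_1,\alpha_2,a,b,\lambda)&\mapsto(1/x,-\alpha_1,\alpha_2,-b,-a,-\lambda),\\
(x,\alpha_1,\alpha_2,a,b,\lambda)&\mapsto(-x,\alpha_1,-\alpha_2,-a,-b,\lambda).
\end{align*}
So $K$ is contained in the fixed field
\[
\Q\bigl(\alpha_1^2,\ \alpha_2^2,\ \alpha_1\lambda,\ \alpha_2(a-b),\ \alpha_1\alpha_2(a+b)\bigr),
\]
which is purely transcendental over $\Q(\alpha_1^2,\alpha_2^2)$.

A rational model over $K$ with the same IO equations would give a point of the conic over a purely transcendental extension of $\Q(\alpha_1^2,\alpha_2^2)$. Specializing would give a point over $\Q(\alpha_1^2,\alpha_2^2)$ itself. It is shown in~\cite{OPPS} that no such point exists. Hence no such model exists, in any dimension.

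Now add the dilution term $-ux$. The linear part of $y_2$ is $2w$, where $w=x/\alpha_2$. Theorem~\ref{thm:dilution} gives
\[
w'=\frac{b}{\alpha_2}-\lambda w+a\alpha_2w^2-uw,\qquad
y_1=\frac{1-\alpha_2^2w^2}{\alpha_1(1+\alpha_2^2w^2)},\qquad
y_2=\frac{2w}{1+\alpha_2^2w^2}.
\]
The state $w$ and the coefficients $\alpha_1$, $\alpha_2^2$, $b/\alpha_2$, $\lambda$, $a\alpha_2$ are globally identifiable.

\subsection{Reaction networks}
The network of \cite[Section~4.5]{OPPS} has five species, one of which is measured. Its IO equation has order three. So the states are not locally observable, and a preliminary reduction that changes the shape of the model is needed there.

Each of the four hidden species occurs in the equation of the measured one. If every species is given its own inflow and outflow, Theorem~\ref{thm:main} shows that all five concentrations are globally observable.

More generally, consider any open network with a strongly connected graph, and with mass-action, Michaelis--Menten or Hill kinetics with integer exponents. Then every nonconstant rational function of the concentrations that does not involve $b$ or $\lambda$ is an output from which the whole state is globally observable.

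\subsection{Population models}
Consider
\[
x_i'=r_ix_i-a_ix_i^2+g_i(x,\alpha,u),\qquad y=h(x,\alpha,u),
\]
where the logistic parameters $r_i,a_i$ occur nowhere else. In the coordinates $w_i=1/x_i$, the equations become
\[
w_i'=a_i-r_iw_i-w_i^2\,g_i(1/w,\alpha,u).
\]
This is an open model with the same graph, so Theorem~\ref{thm:main} applies. For instance, all abundances are globally observable from the total biomass $y=x_1+\cdots+x_n$. This holds for every food web and all rational functional responses.

\subsection{Gene networks with dilution}
Take a directed graph without loops in which every vertex has a path to the vertex $1$. Consider
\[
x_i'=b_i-\lambda_ix_i+\sum_{j\to i}\frac{a_{ij}x_j^2}{\kappa_{ij}+x_j^2}-ux_i,\qquad y=x_1 .
\]
Suppose that the graph has no nontrivial automorphism fixing $1$. We show that there is a globally identifiable specialization with $b_2=\cdots=b_n=1$.

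Let $T$ be the invertible matrix of Theorem~\ref{thm:dilution}, and let $\sigma$ be an automorphism of $\overline L$ over $K$. Since $\sigma$ fixes $\widehat f$ and $\widehat h$, the matrix $S=\sigma(T)^{-1}T$ satisfies
\[
Sf(x,\theta)=f(Sx,\sigma\theta),\qquad (Sx)_1=x_1 .
\]
The poles of $f$ are hyperplanes $x_j=\text{const}$, and every $j\neq1$ occurs. So $S$ is a permutation matrix times a diagonal matrix. The component $f_i$ has a pole of this form exactly when $j\to i$. The permutation is therefore an automorphism of the graph fixing $1$, and $S$ is diagonal.

Put $s=(1,b_2,\ldots,b_n)$. Evaluation at $x=0$ gives $\sigma(s)=Ss$. Hence $\sigma$ fixes the matrix $T\diag(s)$. Comparing coefficients shows that it also fixes
\[
b_1,\qquad \lambda_i,\qquad a_{ij}/s_i,\qquad \kappa_{ij}/s_j^2 .
\]
As $\sigma$ was arbitrary, these quantities and the entries of $T\diag(s)$ lie in $K$. The states $x_j/s_j$ satisfy the same model with these parameters and with the inflows of the hidden states equal to $1$. All of its parameters and initial conditions are globally identifiable.

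\section{Conclusions}
For open rational models with generic rates, global observability is determined by the graph. When all states are visible, identifiability of the initial conditions follows from that of the parameters. If the only input is a time-varying dilution rate and the model is defined at the origin, a linear change of variables makes both the coefficients and the states globally identifiable.

Two questions remain open. The first is to describe the observable functions when only some species have an inflow. The second is to determine which open models without dilution have a globally identifiable reparametrization. Section~\ref{sec:conic} shows that not all of them do.

\end{document}
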